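\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Ea}{\mathbb E_{\mathrm{alg}}}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Attractors of contrastive divergence\\ in modular restricted Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $L$ restricted Boltzmann machines whose hidden layers inhibit one another with strength $\lambda$, trained by supervised one-step contrastive divergence. Agliari, Lepre and Roscani proved that one update, started at the class means and averaged over datasets, is small. We analyse the whole stochastic trajectory on a fixed dataset. For $\lambda(L-1)<1/2$, at low temperature and under explicit conditions on the load, the labels and the noise, exact fixed points exist, all of them lie near the \emph{signs} of the class means, and the algorithm reaches that neighbourhood from every initial condition. The worst-case time grows as $e^{2\beta(1-\lambda(L-1))}$, and this exponent is optimal. For zero, Gaussian and planted initial weights, attraction holds in the thermodynamic limit on the full range $\lambda(L-1)<1$. Finally, a machine trained only on mixtures recovers the individual archetypes, with an amplitude that we compute.
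\end{abstract}

\section{Introduction}

Integrating out the Gaussian hidden layer of a restricted Boltzmann machine (RBM) leaves a Hopfield model whose patterns are the weights of the machine \cite{Barra}. This duality suggests that supervised training should produce the class means of the examples \cite{Alemanno}, and these means are asymptotically stationary for contrastive divergence \cite{Hinton,Leonelli}. Stationarity does not tell us where training goes. The contrastive-divergence update is in general not a gradient \cite{ST}, and the convergence theorems of \cite{Jiang,Glaser} concern well-specified exponential families with bounded parameters and sufficiently long Gibbs chains. The recent analysis of RBM training in \cite{KP} concerns a different, variational objective.

Agliari, Lepre and Roscani \cite{ALR} considered $L$ RBMs with $N$ visible and $K$ hidden neurons each, coupled by an inhibition of total strength $\Lambda=\lambda(L-1)<1$. Their Theorem~1 states that at the rescaled class means $\bar\eta$ the one-step (CD-1) update satisfies, with high probability over the archetypes,
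\begin{equation}\label{eq:old}
\max_{i,\mu,a}\frac{|\E\,\Delta w_i^{\mu,a}|}{\epsilon\beta}
=O\Bigl(e^{-\beta(1-\Lambda)}+Le^{-c_1/\rho}+e^{-Br^2/2}+\sqrt{\ln(2KLN)/N}\Bigr),
\end{equation}
in the notation recalled below, with $c_1$ and the implied constant depending on $r$ and $\Lambda$. To our knowledge this is the strongest result available for the model. It concerns a single step, and its expectation includes an average over datasets. It does not produce a zero of the drift or show that anything is attracted. Attraction, and the task in which the queries are mixtures, are studied in \cite{ALR} by simulation.

In this work we prove attraction, for the same algorithm at constant learning rate. The argument follows the squared distance to a reference solution, as in the perceptron convergence theorem \cite{Novikoff}; see \cite{DO} for convergent local rules in associative memories. Our reference is the pseudo-inverse of \cite{PGD,KS}, whose relevance to RBMs was pointed out in \cite{SZ}. The new ingredients are two inequalities. One shows that the gain from correcting wrongly reconstructed spins exceeds the harm these spins do to the hidden layers, however many they are. The other uses the inhibition to turn bounds on local fields into bounds on weights.

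Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the attractor theorem, shows that its time scale is optimal, and treats strong inhibition and mixtures. Appendix~\ref{app:A} constructs the reference weights and Appendix~\ref{app:B} contains the proofs.

\section{The Model}\label{sec:model}

Module $a\in\{1,\dots,L\}$ has a visible layer $\sigma^a\in\{-1,+1\}^N$, a hidden layer $z^a\in\R^K$ and weights $w^a\in\R^{N\times K}$, where $N\ge2$ and $K\ge L$. At inverse temperature $\beta$ the machine has cost function
\[
\mathcal H=-\frac1{\sqrt N}\sum_a(\sigma^a)^{\top}w^az^a+\frac12\sum_{a,b}(g^{-1})_{ab}\,z^a\cdot z^b ,
\]
with $g_{aa}=1$ and $g_{ab}=-\lambda$ for $a\ne b$. We assume $0\le\Lambda:=\lambda(L-1)<1$, and set $\lambda=0$ if $L=1$. The eigenvalues of $g$ lie in $[1-\Lambda,1+\lambda]\subset(0,2)$.

The archetypes $\xi^1,\dots,\xi^K\in\{-1,+1\}^N$ have independent uniform entries. Each has $M$ examples $\eta_i^{\mu,j}=\xi_i^\mu\chi_i^{\mu,j}$, where the $\chi$'s are independent signs of mean $r\in(0,1]$. Put
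\[
\bar\eta^\mu:=\frac1{rM}\sum_{j=1}^M\eta^{\mu,j},\qquad
\rho:=\frac{1-r^2}{Mr^2},\qquad y_i^\mu:=\operatorname{sign}(\bar\eta_i^\mu),
\]
with ties decided by the first example. Then $\E(\bar\eta_i^\mu-\xi_i^\mu)^2=\rho$. The $N\times K$ matrix $y$ has independent uniform entries, and Hoeffding's inequality gives $\mathbb P(y_i^\mu\ne\xi_i^\mu)\le e^{-Mr^2/2}$. A single matrix used as a weight configuration is understood to be repeated in every module.

Labels are presented in tuples $(\mu_1,\dots,\mu_L)$ of distinct indices, with a law $\pi$ that does not depend on $\xi$ or $\chi$. As in \cite{ALR}, the position of a label carries no information: we take $\pi$ exchangeable, with uniform marginals. This covers the law obtained by drawing an item of a balanced training set and shuffling its labels. For $\nu\ne\mu$ let
\[
\varpi_{\mu\nu}:=\pi\bigl(\nu\in\{\mu_2,\dots,\mu_L\}\mid\mu_1=\mu\bigr),\qquad
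\varpi:=\max_{\nu\neq\mu}\varpi_{\mu\nu},
\]
so that $\sum_{\nu\neq\mu}\varpi_{\mu\nu}=L-1$. For $L=1$ we have $\varpi=0$. For $L\ge2$ and uniform $\pi$, $\varpi=(L-1)/(K-1)$.

For arrays $D=(D^1,\dots,D^L)$ of vectors in $\R^K$ we write $(gD)^a=\sum_bg_{ab}D^b$, $(D,D')_g=\sum_aD^a\cdot(gD')^a$ and $|D|_g^2=(D,D)_g$. We also use $\av F:=N^{-1}\sum_{a,i}F_i^a$ and $u_\pm:=\max(\pm u,0)$. For weights we set
\[
(w,w'):=\frac1N\sum_{i,\mu,a}w_i^{\mu,a}{w'}_i^{\mu,a},\qquad \|w\|^2:=(w,w),\qquad
d(w,w'):=\frac1{NKL}\sum_{i,\mu,a}\bigl|w_i^{\mu,a}-{w'}_i^{\mu,a}\bigr| .
\]
Thus $d$ is the largest difference between the Mattis magnetisations of the two machines over all visible states, averaged over hidden neurons.

\section{Analytical Results}\label{sec:results}

\subsection{Learning rules}

One step of supervised CD-1 \cite[Algorithm~1]{ALR}, with learning rate $\epsilon>0$ and odd batch size $B\le M$, is as follows.
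\begin{enumerate}
\item Draw a tuple from $\pi$. Let $e^a\in\R^K$ be the unit vector of label $\mu_a$ and $x^a:=(ge)^a$. Clamp hidden layer $a$ at $\sqrt N x^a$.
\item Form the cue $s^{\mu_a}$, the sitewise majority of a uniformly drawn set of $B$ examples of class $\mu_a$.
\item Sample independent spins $\sigma_i^a$ of mean $\tanh(\beta h_i^a)$, where $h^a:=w^ax^a$. Put $m^a:=(w^a)^\top\sigma^a/N$.
\item Sample $z^a=\sqrt N(gm)^a+\zeta^a$, with independent $(\zeta_\mu^1,\dots,\zeta_\mu^L)\sim\mathcal N(0,g/\beta)$.
\item With $\kappa:=\epsilon\beta$, replace $w$ by $w+\kappa G$, where $G^a:=s^{\mu_a}(x^a)^\top-\sigma^a(z^a)^\top/\sqrt N$.
\end{enumerate}
Iteration gives a Markov chain $w_0,w_1,\dots$ We write $\Ea$ for the average over the algorithm at \emph{fixed} dataset, $\E$ for the average over everything, and $\Phi(w):=\Ea G$ for the drift.

\begin{definition}[Exact fixed point]
An exact fixed point of CD-1 on a given dataset is a zero of $\Phi$.
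\end{definition}

Let $q_i^\mu$ be the probability, over the batch, that $s_i^\mu\ne y_i^\mu$, and let $q$ be its average over $i$ and $\mu$. Then
\begin{equation}\label{eq:q}
q_i^\mu\le\tfrac12,\qquad \E q\le e^{-Br^2/2},\qquad q=0\ \text{ if }B=M.
\end{equation}
Indeed, pair each example that disagrees with $y_i^\mu$ with a distinct one that agrees. Swapping partners maps disagreeing batches injectively to agreeing ones, which gives the first bound. Hence $q_i^\mu$ is at most the probability that $s_i^\mu\neq\xi_i^\mu$, and Hoeffding's inequality gives the second.

The margin of a spin and its probability of differing from $y_i^{\mu_a}$ are
\[
u_i^a:=y_i^{\mu_a}h_i^a,\qquad p_i^a:=(1+e^{2\beta u_i^a})^{-1}.
\]
We measure performance by the loss
\[
\cL(w):=\Ea\bigl[\av{p\,(1+u_-)}+|m-e|_g^2\bigr].
\]
Its first term bounds the fraction of wrongly reconstructed spins, and its second is the error of the label read-out.

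\subsection{Attractor theorem}

Call $(L,\lambda)$ \emph{admissible} if $\Lambda<1/2$ or $\lambda\le2^{-17}(1-\Lambda)^2$. The first case includes the single RBM and the values $L=3$, $\lambda=0.2$ of the training experiments in \cite{ALR}. The second includes every $\Lambda<1$ once $L$ is large enough. Set
\[
\cR_n:=\underbrace{q}_{\text{mini-batch noise}}+\underbrace{\epsilon K/N}_{\text{hidden noise}}
+\underbrace{\frac{K+\|w_0\|^2}{\kappa n}}_{\text{transient}},\qquad \cR_\infty:=q+\epsilon K/N .
\]

\begin{theorem}\label{thm:main}
Let $(L,\lambda)$ be admissible and $\delta\in(0,1)$. There are $c,C>0$, depending only on $L,\lambda,\delta$, with the following property. Suppose $K\ln N\le cN$ and $\varpi\ln(2K)\le c$. With probability at least $1-2/N$ over the dataset, the statements below hold for all $\beta\ge C$, all $\kappa\le c$, all odd $B\le M$ and all initial weights $w_0$.
\begin{enumerate}
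\item[(i)] Exact fixed points exist, and every one of them satisfies $d(w^\star,y)\le\delta+e^{2\beta(1-\Lambda)}q$.
\item[(ii)] For every $n\ge1$,
\begin{align}
\frac1n\sum_{k<n}\Ea\cL(w_k)&\le C\bigl(e^{-2\beta(1-\Lambda-\delta)}+\cR_n\bigr),\label{eq:loss}\\
\frac1n\sum_{k<n}\Ea d(w_k,y)&\le\delta+e^{2\beta(1-\Lambda)}\cR_n.\label{eq:dist}
\end{align}
\item[(iii)] The chain has a unique stationary law $\Pi$, the law of $w_n$ converges to $\Pi$ in total variation, and
\[
\lim_{n\to\infty}\Ea d(w_n,y)=\int d(w,y)\,\Pi(dw)\le\delta+e^{2\beta(1-\Lambda)}\cR_\infty .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix an admissible $(L,\lambda)$. Let $\beta\to\infty$ while $K\ln N/N$, $\varpi\ln(2K)$, $\kappa$ and $e^{2\beta(1-\Lambda)}\epsilon K/N$ tend to zero. Assume that $B=M$ or that $Br^2/2-2\beta(1-\Lambda)\to+\infty$. Then $\sup_{w^\star}d(w^\star,y)$ and $\lim_n\Ea d(w_n,y)$ tend to zero in probability.

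If also $\rho\to0$, the same holds with $\bar\eta$ or $\xi$ in place of $y$. If instead $r<1$ and $B=M$ are fixed, the corresponding distances from $\bar\eta$ tend to $\E\bigl||\bar\eta_1^1|-1\bigr|>0$.
\end{corollary}

So the class means do attract the dynamics when $\rho$ is small. At positive $\rho$ the algorithm selects their signs, whose error with respect to the archetypes is exponentially small in $Mr^2$. No term of order $N^{-1/2}$ appears in the theorem.

The bounds display two time scales. For initial entries of order one, the transient in \eqref{eq:loss} is small once $\kappa n\gg K$, whatever $N$ and $\beta$ are. In \eqref{eq:dist} it is small once $\kappa n\gg Ke^{2\beta(1-\Lambda)}$. This exponent cannot be lowered.

\begin{proposition}\label{prop:slow}
In the setting of Theorem~\ref{thm:main}, with $N$ even and $c$ small enough, there is $\delta'=\delta'(L,\lambda,\delta)>0$ such that, with probability at least $1-4/N$, some $w_0$ with entries in $[-2,2]$ satisfies, for all $n$,
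\[
\Ea d(w_n,y)\ge\delta'-\Bigl[21\,\frac{\kappa n}{K}\bigl(e^{-2\beta(1-\Lambda-\delta)}+\cR_\infty\bigr)\Bigr]^{1/2}.
\]
\end{proposition}

\begin{remark}
The limits in \eqref{eq:old} may be taken in any order, but some relation between $B$ and $\beta$ is necessary in Corollary~\ref{cor}. Take $K=L=1$ and a dataset in which no value of $q_i$ is shared by more than half of the sites. With $t_i=\tanh(\beta w_i)$ and $\bar m=w\cdot t/N$, an exact fixed point solves
\[
(1-2q_i)y_i=t_i\bar m+w_i(1-t_i^2)/N .
\]
If $d(w,y)<1/4$, then $|\bar m|\le5/4$ and more than half of the sites have $|w_i-y_i|<1/2$. All of these satisfy $1-2q_i=\bar m+O(e^{-\beta})$, which is impossible for large $\beta$. Every exact fixed point then has $d(w,y)\ge1/4$.
\end{remark}

\subsection{Strong inhibition}

Admissibility can be dropped for the zero, Gaussian and planted initialisations simulated in \cite{ALR}, at the price of an asymptotic statement.

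\begin{theorem}\label{thm:strong}
Let $\Lambda<1$ be arbitrary, $\pi$ uniform and $\delta\in(0,1)$. There is $C=C(L,\lambda,\delta)$ with the following property. Fix $K\ge C$, $\beta\ge C$, $M$, $B$, $r$, $T>0$ and $\alpha_0,\alpha_1\in\R$. Let $w_0^a=\alpha_0\bar\eta+\alpha_1\Gamma^a$, where the $\Gamma^a$ have independent standard Gaussian entries, and let $n=\lceil T/\kappa\rceil$. Then
\[
\limsup_{N\to\infty,\ \epsilon\to0}\ \frac1n\sum_{k<n}\E\,d(w_k,y)
\le\delta+e^{2\beta(1-\Lambda)}\Bigl(\E q+\frac{K+\E\|w_0\|^2}{T}\Bigr),
\]
where $\E\|w_0\|^2=KL[\alpha_0^2(1+\rho)+\alpha_1^2]$.
\end{theorem}

\subsection{Hard classification}

Let $L\ge3$ be odd and consider Case~2b of \cite{ALR}. The training set has $KM/L$ items with prescribed sets of $L$ labels. Each label occurs in $M$ items and each example is used once. Item $\ell$ shows only the mixture $\hat\eta^\ell$, the sitewise majority of its $L$ examples. At each step we draw an item uniformly and shuffle its labels, which defines $\pi$. We then use $\hat\eta^\ell$ in place of every cue $s^{\mu_a}$. The rest of the algorithm is unchanged. Set
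\[
\theta:=r\,(1-\Lambda)\,2^{1-L}\binom{L-1}{(L-1)/2}.
\]

\begin{theorem}\label{thm:hard}
Let $(L,\lambda)$ be admissible and $\delta\in(0,1)$. There are $c,C>0$, depending only on $L,\lambda,\delta$, with the following property. Suppose $\theta\beta\ge C$, $\kappa\le c$, $K\ln N\le cN$ and $\varpi\ln N\le c\,\theta^2e^{-4\theta\beta(1-\Lambda)}$. With probability at least $1-3/N$ over the dataset, for all $w_0$ and $n\ge1$,
\[
\frac1n\sum_{k<n}\Ea d(w_k/\theta,\xi)\le\delta+\frac{2e^{2\theta\beta(1-\Lambda)}}{\theta^2}\Bigl(\kappa+\frac{K+\|w_0\|^2}{\kappa n}\Bigr).
\]
\end{theorem}

The machine therefore learns the archetypes without seeing any isolated example. The weights $\theta\xi$ correspond to the modular Hopfield network at inverse temperature $\theta^2\beta$.

\section{Conclusions}

On a fixed dataset, supervised CD-1 finds the Hebbian weights built on the signs of the class means. It makes the loss small in a time independent of the temperature, whereas settling the weights can take a time exponential in $\beta$. It also extracts the archetypes from labelled mixtures.

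These conclusions require more than the one-step estimate \eqref{eq:old}, which holds at every temperature and allows $\ln K=o(N)$. We need low temperature, varied label tuples and $K\ln N\le cN$, and we have not optimised the constants. Two questions remain open. One is whether the logarithm in the load can be removed. The other is whether every initial condition is attracted when $(L,\lambda)$ is not admissible.

\appendix
\section{Derivation of the Dual Weights}\label{app:A}

\begin{definition}
For $\gamma\in(0,1/2)$, a matrix $U\in\R^{N\times K}$ is a $\gamma$-dual of $y$ if
\begin{enumerate}
\item[(D1)] $U^\top y=NI$;
\item[(D2)] $|U_i^\mu-y_i^\mu|\le\gamma$ for all $i,\mu$;
\item[(D3)] $\|U\|_{\rm op}^2\le(1+\gamma)N$;
\item[(D4)] $|U^\top v/N|^2\le f(\gamma+16\sqrt f)$ for every $v\in\{0,\pm1\}^N$ with $fN$ nonzero entries.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:dual}
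For each $\gamma\in(0,1/2)$ there is $c>0$ such that, if $K\ln N\le cN$, then with probability at least $1-1/N$ the matrix $U=y\Sigma^{-1}$, where $\Sigma:=y^\top y/N$, is a $\gamma$-dual. It satisfies (D4) with $9$ in place of $16$.
\end{lemma}

\begin{proof}
Put $\omega^2=(K+\ln N)/N$. Taking $c$ small makes $N$ large and $\omega^2\ln N$ as small as we wish. For a matrix of independent uniform signs, $\|\Sigma-I\|_{\rm op}\le C_0\max(a,a^2)$ with probability at least $1-2e^{-t^2}$, where $a=(\sqrt K+t)/\sqrt N$ and $C_0$ is absolute \cite[Theorem~4.6.1 and its proof]{Vershynin}. Hence $\|\Sigma-I\|_{\rm op}=O(\omega)$ outside probability $2N^{-2}$. Since $U^\top U=N\Sigma^{-1}$, (D1) and (D3) follow.

Let $y_i\in\R^K$ be row $i$ and $\Sigma_i=\Sigma-y_iy_i^\top/N$. This matrix is independent of $y_i$, and on the preceding event $\|\Sigma_i^{-1}-I\|_{\rm op}\le C_0'\omega$ with $C_0'$ absolute. Condition on any $\Sigma_i$ obeying this bound. By Hoeffding's inequality, a given entry of $(\Sigma_i^{-1}-I)y_i$ exceeds $C_0'\omega\sqrt{8\ln N}$ in modulus with probability at most $2N^{-4}$. The Sherman--Morrison formula gives
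\[
U_i=\frac{\Sigma_i^{-1}y_i}{1+y_i^\top\Sigma_i^{-1}y_i/N},
\]
with denominator $1+O(K/N)$. A union bound gives (D2) outside a further probability $2N^{-2}$.

If $v$ has $k=fN\ge1$ nonzero entries, then $\E\exp((y^\mu\cdot v)^2/4k)\le\sqrt2$. By independence of the columns, $\mathbb P(|y^\top v|^2\ge4kt)\le e^{K-t}$. There are at most $(2e/f)^k$ such $v$. Take $t=K+k\ln(2e/f)+3\ln N$, sum over $k$, and use $\sqrt f\ln(2e/f)\le2$. Outside probability $N^{-2}$, every $v$ satisfies
\[
|y^\top v/N|^2\le4f(K+3\ln N)/N+8f^{3/2}.
\]
As $\|\Sigma^{-1}\|_{\rm op}^2\le9/8$ for small $c$, this proves (D4) with constant $9$. Finally $5N^{-2}\le1/N$.
\end{proof}

\section{Proofs}\label{app:B}

We use the bounded-differences inequality \cite{McDiarmid}: if a function of independent variables changes by at most $c_j$ when variable $j$ changes, each of its tails at distance $t$ from the mean has probability at most $\exp(-2t^2/\sum_jc_j^2)$.

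Let $c_0:=(1-2\Lambda)/8$ if $\Lambda<1/2$ and $c_0:=(1-\Lambda)/8$ otherwise. Given $\delta\in(0,1)$, set
\[
C_1:=\frac{2^{L+3}}{(1-\Lambda)^2},\qquad \tau:=\frac{\delta}{2C_1},\qquad
\gamma:=\min\Bigl\{\frac\tau{31},\frac{c_0}{18}\Bigr\},\qquad \cT:=e^{-2\beta(1-\Lambda-\tau)}.
\]
We assume throughout, by the choice of $c$ and $C$, that
\begin{equation}\label{eq:standing}
N\ge\gamma^{-2},\qquad\kappa\le\frac\gamma{16},\qquad
\beta\ge\max\Bigl\{\frac1\tau,\frac2{c_0}\ln\frac L{\gamma^2}\Bigr\},\qquad
\frac{21LC_1}{\gamma^2}e^{-2\beta\tau}\le\frac\delta2 .
\end{equation}

Let $U$ be any $\gamma$-dual. For a given tuple, denote by $u^*$ and $u^0$ the margins of the weights $U$ and $y$. Then
\begin{equation}\label{eq:margins}
(u^0)_i^a=1-\lambda\sum_{b\ne a}y_i^{\mu_a}y_i^{\mu_b}\in[1-\Lambda,1+\Lambda],\qquad
|u^*-u^0|\le2\gamma,\qquad\av{u^*}=L,
\end{equation}
by (D2) and (D1). For a visible configuration $\sigma$ put
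\[
\varphi_i^a:=\mathbf 1\{\sigma_i^a\ne y_i^{\mu_a}\},\quad v_i^a:=\varphi_i^ay_i^{\mu_a},\quad
f_a:=\frac1N\sum_i\varphi_i^a,\quad f:=\sum_af_a,\quad D^a:=\frac{U^\top v^a}N .
\]
Note that $(D,e)_g=\sum_aD^a\cdot x^a=\av{\varphi u^*}$. From \eqref{eq:margins}, (D3) and (D4),
\begin{equation}\label{eq:basic}
D^a\cdot x^a\ge(1-\Lambda-2\gamma)f_a,\qquad |D^a|^2\le(1+\gamma)f_a,\qquad
|D|_g^2\le\min\{4f,\ 2f(\gamma+16\sqrt f)\}.
\end{equation}

The symmetric group $S_L$ acts on arrays by permuting the modules and, in the same way, the coordinates $\mu_1,\dots,\mu_L$. Let $\bar D$ be the average of $D$ under this action. Define the asymmetry $A:=0$ if $(L,\lambda)$ is admissible and $A:=|D-\bar D|_g^2$ otherwise, and put $\cA(w):=\Ea A$.

\begin{lemma}[Cost of reconstruction errors]\label{lem:geom}
For every tuple and every $\sigma$,
\[
2(D,e)_g-|D|_g^2\ge c_0f-A .
\]
\end{lemma}

\begin{proof}
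It suffices to obtain the coefficient $2c_0-11\gamma$, which is at least $c_0$.

\emph{Case $\Lambda<1/2$.} The tensor product of $g$ and $(1+\gamma)NI-UU^\top$ is positive semidefinite. Hence $|D|_g^2\le N^{-1}\sum_{a,b}g_{ab}v^a\cdot v^b+2\gamma f$. With \eqref{eq:margins} this gives
\[
2(D,e)_g-|D|_g^2\ge\frac1N\sum_{i,a}\varphi_i^a\Bigl(1-\lambda\sum_{b\ne a}(2-\varphi_i^b)y_i^{\mu_a}y_i^{\mu_b}\Bigr)-6\gamma f\ge(1-2\Lambda-6\gamma)f .
\]

\emph{Case $\lambda\le f_0/32$, where $f_0:=2^{-12}(1-\Lambda)^2$.} The left side is at least $\sum_a[2D^a\cdot x^a-(1+\lambda)|D^a|^2]$. If $f_a\le f_0$, (D4) gives $(1+\lambda)|D^a|^2\le(2\gamma+(1-\Lambda)/2)f_a$, so term $a$ is at least $(1-\Lambda-6\gamma)f_a$. If $f_a>f_0$, then $|x^a-e^a|^2\le\lambda$ gives
\[
D^a\cdot x^a\ge(1-\gamma)f_a-\sqrt{2\lambda f_a}\ge(\tfrac34-\gamma)f_a .
\]
By \eqref{eq:basic}, term $a$ is then at least $(\frac12-\lambda-4\gamma)f_a\ge(\frac14-4\gamma)f_a$.

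\emph{Non-admissible case.} Here $L\ge2$. The action of $S_L$ fixes $e$ and preserves both $|\cdot|_g$ and the Euclidean norm. Averaging is thus an orthogonal projection for both, and
\[
2(D,e)_g-|D|_g^2=2(\bar D,e)_g-|\bar D|_g^2-A .
\]
Write $g=(1-\Lambda)I+\Lambda g_1$, where $g_1$ has unit diagonal and zero row sums. By (D2) and \eqref{eq:basic},
\[
2(\bar D,e)_I-|\bar D|_I^2\ge2(D,e)_I-|D|_I^2\ge(1-3\gamma)f.
\]
Next, $\bar D^a=Xe^a+D_0$ with $D_0$ independent of $a$, where $X$ is the average of $D^a_{\mu_a}-D^a_{\mu_b}$ over $a\ne b$. The matrix $g_1$ annihilates the common part $D_0$, so
\[
2(\bar D,e)_{g_1}-|\bar D|_{g_1}^2=LX(2-X).
\]
Since $y_i^{\mu_a}(U_i^{\mu_a}-U_i^{\mu_b})\in[-2\gamma,2+2\gamma]$, we have $-2\gamma f\le LX\le(2+2\gamma)f$. Together with $f\le L$, this gives $LX(2-X)\ge-8\gamma f$. The total is at least $(1-\Lambda-11\gamma)f-A$.
\end{proof}

The next lemma is the main estimate. It holds at every $w$, however far from $U$.

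\begin{lemma}[Dissipation]\label{lem:diss}
For every $w$,
\begin{align}
(\Phi(w),w-U)&\le-\gamma\cL(w)+L\cT+10Lq+\cA(w),\label{eq:drift}\\
\Ea\|w+\kappa G-U\|^2&\le\|w-U\|^2-\kappa\gamma\cL(w)+21L\kappa(\cT+\cR_\infty)+2\kappa\cA(w).\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Fix the tuple and let $\E'$ average over the rest of the step. Write $\bar f=\E'f=\av p$, and inside $\av\cdot$ let $q$ stand for $q_i^{\mu_a}$.

\medskip\noindent\textbf{Step 1: splitting the update.} We have
\begin{equation}\label{eq:split}
G^a=(s^{\mu_a}-\sigma^a)(x^a)^\top-\sigma^a\bigl((g(m-e))^a\bigr)^\top-\sigma^a(\zeta^a)^\top/\sqrt N .
\end{equation}
The last term is centred given everything else. In the first, $\E'(s_i^{\mu_a}-\sigma_i^a)=2y_i^{\mu_a}(p_i^a-q_i^{\mu_a})$. For the second, $\sigma^a=y^{\mu_a}-2v^a$ and (D1) give $(w^a-U)^\top\sigma^a/N=m^a-e^a+2D^a$. Therefore
\begin{equation}\label{eq:identity}
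\E'(G,w-U)=2\av{(p-q)(u-u^*)}-\E'(m-e+2D,\,m-e)_g .
\end{equation}

\medskip\noindent\textbf{Step 2: bounding the two terms.} Young's inequality and \eqref{eq:basic} give
\[
-(m-e+2D,m-e)_g\le-\gamma|m-e|_g^2+\frac{|D|_g^2}{1-\gamma}\le-\gamma|m-e|_g^2+|D|_g^2+8\gamma f.
\]
At each spin $u^*\le4$, so $-2q(u-u^*)\le8q+2qu_-$. If $u>-1$ then $2qu_-\le2q$. If $u\le-1$ then $p\ge3/4$, and \eqref{eq:q} gives $2q\le\frac43p$. Thus $-2q(u-u^*)\le10q+\frac43pu_-$ in all cases.

Also $2\beta u_+\le\ln(1/p)$, so Jensen's inequality gives $2\av{pu_+}\le\beta^{-1}\bar f\ln(L/\bar f)$. Finally $\av{pu^*}=\E'(D,e)_g$. Substituting in \eqref{eq:identity},
\begin{equation}\label{eq:Z}
\E'(G,w-U)\le-\gamma\bar f-\tfrac23\av{pu_-}-\gamma\E'|m-e|_g^2+10\av q+Z,
\end{equation}
where
\[
Z:=\frac{\bar f}\beta\ln\frac L{\bar f}+9\gamma\bar f-\E'\bigl[2(D,e)_g-|D|_g^2\bigr].
\]

\medskip\noindent\textbf{Step 3: bounding $Z$.} If $\bar f>\gamma^2$, Lemma~\ref{lem:geom} and \eqref{eq:standing} give
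\[
Z\le\bar f\,(c_0/2+9\gamma-c_0)+\E'A\le\E'A.
\]
Suppose $\bar f\le\gamma^2$. The spins are independent, so $\E'f^2\le\bar f^2+\bar f/N$. By Cauchy--Schwarz, $\E'f^{3/2}\le\bar f(\bar f+1/N)^{1/2}\le\sqrt2\gamma\bar f$. Then \eqref{eq:basic} bounds the expectation in $Z$ from below by $(2(1-\Lambda)-52\gamma)\bar f$. As $61\gamma\le2\tau$,
\[
Z\le\sup_{t>0}\,t\Bigl[\frac1\beta\ln\frac Lt-2(1-\Lambda-\tau)\Bigr]=\frac{L\cT}{e\beta}\le L\cT .
\]
Average \eqref{eq:Z} over the tuple. The mean of $\av q$ is $Lq$, and \eqref{eq:drift} follows.

\medskip\noindent\textbf{Step 4: the second moment.} In \eqref{eq:split} use $|x^a|^2\le2$, $\E'(s_i^{\mu_a}-\sigma_i^a)^2\le4(p_i^a+q_i^{\mu_a})$ and $g^2\preceq2g$. This gives
\[
\E'\|G\|^2\le16\av{p+q}+4\E'|m-e|_g^2+LK/(\beta N).
\]
Hence $\Ea\|G\|^2\le16\cL(w)+16Lq+LK/(\beta N)$. Expand the square in \eqref{eq:step}, and use \eqref{eq:drift}, $16\kappa\le\gamma$ and $\kappa/\beta=\epsilon$.
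\end{proof}

To pass from the loss to the weights, let $\mathcal E_i$ be the set of tuples with $y_i^{\mu_1}=\dots=y_i^{\mu_L}$. Call site $i$ \emph{good} if $\pi(\mathcal E_i\mid\mu_1=\mu)\ge2^{-L}$ for every $\mu$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:good}
If $c$ is small, $K\ln N\le cN$ and $\varpi\ln(2K)\le c$, then with probability at least $1-1/N$ there are at most $\tau N$ bad sites.
\end{lemma}

\begin{proof}
For $L=1$ every site is good. Otherwise condition on $y_i^\mu$. The variable $\pi(\mathcal E_i\mid\mu_1=\mu)$ has mean $2^{1-L}$ and changes by at most $\varpi_{\mu\nu}$ when $y_i^\nu$ is flipped. Since $\sum_\nu\varpi_{\mu\nu}^2\le L\varpi$, a site is bad with probability at most $K\exp(-2\cdot4^{-L}/(L\varpi))$, which is at most $\tau/2$ for small $c$. Sites are independent, so the claim fails with probability at most $e^{-N\tau^2/2}\le1/N$.
\end{proof}

\begin{lemma}[From margins to weights]\label{lem:rigid}
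If $y$ has a $\gamma$-dual and at most $\tau N$ sites are bad, then for every $w$,
\[
d(w,y)\le C_1\bigl(\tau+\gamma^{-1}e^{2\beta(1-\Lambda-2\tau)}\cL(w)\bigr).
\]
\end{lemma}

\begin{proof}
Put $\tilde u:=u-u^0$ and $\psi:=(1-\Lambda-u)_+$, and let $\E_\pi$ average over tuples.

\medskip\noindent\textbf{Step 1: one site.} Fix $(i,a)$ and write $\Delta^\mu:=y_i^\mu w_i^{\mu,a}-1$. Let an overline denote the average over $\mu$. We have
\[
\tilde u=\Delta^{\mu_a}-\lambda\sum_{b\ne a}y_i^{\mu_a}y_i^{\mu_b}\Delta^{\mu_b}.
\]
Since $\tilde u_-\le\psi+2$, every site satisfies
\begin{equation}\label{eq:any}
(1-\Lambda)\overline{|\Delta|}\le\E_\pi|\tilde u|\le\E_\pi\tilde u+2\E_\pi\psi+4 .
\end{equation}
On $\mathcal E_i$ we have $u^0=1-\Lambda$, so $-\tilde u\le\psi$, and therefore $\Delta_-^{\mu_a}\le\psi+\lambda\sum_{b\ne a}\Delta_-^{\mu_b}$. Integrate over $\mathcal E_i$. By exchangeability, $(1-\Lambda)\E_\pi[\Delta_-^{\mu_a}\mathbf 1_{\mathcal E_i}]\le\E_\pi\psi$. At a good site it follows that $\overline{\Delta_-}\le2^L\E_\pi\psi/(1-\Lambda)$. Moreover
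\[
\E_\pi\tilde u\ge\overline\Delta-\Lambda\overline{|\Delta|}=(1-\Lambda)\overline{|\Delta|}-2\overline{\Delta_-}.
\]
So a good site satisfies $(1-\Lambda)\overline{|\Delta|}\le\E_\pi\tilde u+2^{L+1}\E_\pi\psi/(1-\Lambda)$. Summing over $(i,a)$, with \eqref{eq:any} at the bad sites, gives
\begin{equation}\label{eq:sum}
(1-\Lambda)L\,d(w,y)\le\E_\pi\av{\tilde u}+\frac{2^{L+1}}{1-\Lambda}\E_\pi\av\psi+4L\tau .
\end{equation}

\medskip\noindent\textbf{Step 2: the mean margin.} We have $\av{\sigma h}=(m,e)_g$ and $\E'\sigma_i^ah_i^a=(1-2p_i^a)u_i^a$. Using $|e|_g^2=L$ and $2pu\le2u_+e^{-2\beta u_+}\le1/\beta$,
\[
\av u=L+\E'(m-e,e)_g+2\av{pu}\le L+\gamma L+\gamma^{-1}\E'|m-e|_g^2+L/\beta .
\]
By \eqref{eq:margins}, $\av{u^0}\ge L-2\gamma L$. Hence $\E_\pi\av{\tilde u}\le4L\tau+\cL(w)/\gamma$.

\medskip\noindent\textbf{Step 3: the small margins.} Let $u_1:=1-\Lambda-2\tau\in(0,1)$. If $u\le u_1$, then $p\ge\frac12e^{-2\beta u_1}$ and $u_1-u\le1+u_-$. Thus $\psi\le2\tau+2e^{2\beta u_1}p(1+u_-)$ for every $u$, and $\E_\pi\av\psi\le2L\tau+2e^{2\beta u_1}\cL(w)$. Inserting the last two steps in \eqref{eq:sum} proves the lemma.
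\end{proof}

Lemma~\ref{lem:rigid} and the last condition in \eqref{eq:standing} have the following consequence. For any law of $w$, with mean loss $\bar\cL$ and mean distance $\bar d$ from $y$, and any $\cR\ge0$,
\begin{equation}\label{eq:convert}
\bar\cL\le\frac{21L}\gamma(\cT+\cR)\quad\Longrightarrow\quad\bar d\le\delta+e^{2\beta(1-\Lambda)}\cR .
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}, Corollary~\ref{cor} and Proposition~\ref{prop:slow}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:dual} and~\ref{lem:good}, which involve only $y$ and $\pi$.

\medskip\noindent\textbf{Step 1: finite times.} Sum \eqref{eq:step} along the chain and use $\|w_0-U\|^2\le8L(K+\|w_0\|^2)$. We obtain
\begin{equation}\label{eq:telescope}
\frac1n\sum_{k<n}\Ea\cL(w_k)\le\frac{21L}\gamma\Bigl(\cT+\cR_n+\frac1n\sum_{k<n}\Ea\cA(w_k)\Bigr).
\end{equation}
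Admissibility gives $\cA=0$. As $\tau\le\delta$, this proves \eqref{eq:loss}, and \eqref{eq:convert} gives \eqref{eq:dist}.

\medskip\noindent\textbf{Step 2: fixed points.} By Lemma~\ref{lem:rigid}, $\cL(w)\to\infty$ as $\|w\|\to\infty$. So \eqref{eq:drift} gives $(\Phi(w),w-U)<0$ on a sphere $\|w-U\|=R$. Suppose the continuous field $\Phi$ had no zero in the closed ball. By Brouwer's theorem, $w\mapsto U+R\,\Phi(w)/\|\Phi(w)\|$ would have a fixed point. That point would lie on the sphere and make the scalar product positive, a contradiction. At any zero of $\Phi$, \eqref{eq:drift} gives $\gamma\cL\le L\cT+10Lq$, and \eqref{eq:convert} proves (i).

\medskip\noindent\textbf{Step 3: the stationary law.} We use a Foster--Lyapunov argument, as is done for exponential families in \cite{Jiang}. The form we need is \cite[Theorem~14.0.1]{MT}. Suppose a $\psi$-irreducible aperiodic kernel $P$ satisfies $PV-V\le-F+b\mathbf 1_S$, with $V\ge0$ finite, $F\ge1$, $b<\infty$ and $S$ a small set. Then it has an invariant probability $\Pi$ with $\Pi(F)<\infty$, and $\sup_{|\phi|\le F}|P^n\phi(w)-\Pi(\phi)|\to0$ for every $w$.

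Choose a basis of $\R^N$ made of sign vectors, and a sequence of $N$ tuples and cues of positive probability. Restrict the first $N$ steps to the event that these are drawn and that the $k$-th reconstruction is the $k$-th basis vector in every module. On this event $w_N-w_0$ is an affine bijective function of the $N$ sampled hidden states, which range over $\R^{NKL}$. Their joint sub-probability density is a product of logistic factors and nondegenerate Gaussian densities. It is positive, and continuous in these states and in $w_0$. Thus $P^N(w_0,\cdot)$ dominates a positive, jointly continuous density, and $P^{N+1}(w_0,\cdot)$ also charges every set of positive Lebesgue measure. The chain is therefore Lebesgue-irreducible and aperiodic, and compact sets are small.

By \eqref{eq:step} and Lemma~\ref{lem:rigid}, a suitable multiple $V$ of $\|w-U\|^2$ satisfies $PV-V\le-2d(w,y)+b_0$ for a finite $b_0$. The drift condition follows with $F=1+d(\cdot,y)$, $b=b_0+1$ and the compact set $S=\{d(\cdot,y)\le b\}$. We get convergence from every starting point, hence uniqueness, and also convergence of $\Ea d(w_n,y)$. The limit equals the Ces\`aro limit, which \eqref{eq:dist} bounds.
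\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:q} and Markov's inequality, $e^{2\beta(1-\Lambda)}\cR_\infty\to0$ in probability. For each $\delta$, Theorem~\ref{thm:main} eventually applies, which gives the first claim. The second follows from $\E d(\bar\eta,\xi)\le\sqrt\rho$ and $\E d(y,\xi)\le2\mathbb P(|\bar\eta_1^1-\xi_1^1|\ge1)\le2\rho$. For the third, $d(\bar\eta,y)$ is the average of the independent variables $\bigl||\bar\eta_i^\mu|-1\bigr|$. Their mean is positive, because $|\bar\eta_i^\mu|=1/r$ with positive probability. Conclude by the law of large numbers and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Split the sites into two equal halves. With probability at least $1-4/N$, Lemma~\ref{lem:dual} gives $(\gamma/32)$-duals $U_+$ and $U_-$ of the two halves of $y$. Stack $(1+\gamma/8)U_+$ and $(1-\gamma/8)U_-$ into a matrix $U$. It satisfies (D1) and (D3), and $\gamma/16\le|U_i^\mu-y_i^\mu|\le\gamma$ for every entry. By convexity,
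\[
|U^\top v/N|^2\le(1+\gamma/8)^2f\bigl(\gamma/32+9\sqrt{2f}\bigr)\le f(\gamma+16\sqrt f).
\]
So $U$ is a $\gamma$-dual. Start at $w_0=U$. Then \eqref{eq:step} gives $\Ea\|w_n-U\|^2\le21L\kappa n(\cT+\cR_\infty)$. Since $d(w_n,U)\le\|w_n-U\|/\sqrt{KL}$, the claim holds with $\delta'=\gamma/16$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:strong} and of Theorem~\ref{thm:hard}}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
For $K\ge C$ we have $\varpi\ln(2K)\le c$. The event $\Omega$ on which Lemmas~\ref{lem:dual} and~\ref{lem:good} hold then has probability tending to one. Take $U=y\Sigma^{-1}$. In this proof, implied constants are independent of $N$, $\kappa$ and $k\le n$.

Since $|m^a|\le\|w\|$, we have $\Ea\|G\|^2=O(1+\|w\|^2)$, and Gronwall's lemma gives $\E\|w_k\|^2=O(1)$. By Cauchy--Schwarz, $\Omega^c$ contributes $o(1)$ to the mean distance. In view of \eqref{eq:telescope} and \eqref{eq:convert}, neither of which uses admissibility, it remains to prove
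\begin{equation}\label{eq:sym}
\max_{k\le n}\E[\mathbf 1_\Omega\,\cA(w_k)]\to0 .
\end{equation}
We use the standard coupling with independent particles \cite{Sznitman}.

\medskip\noindent\textbf{Step 1: the mean-field recursion.} Put $t^a=\tanh(\beta w^ax^a)$, $\bar m^a=(w^a)^\top t^a/N$ and $\bar s_i^\mu=(1-2q_i^\mu)y_i^\mu$. Define
\[
\Phi_0^a(w):=\E_\pi\bigl[\bar s^{\mu_a}(x^a)^\top-t^a((g\bar m)^a)^\top\bigr].
\]
As in the one-step reduction of \cite{ALR}, independence of the spins shows that $\Phi_0-\Phi$ has entries $w_i^{\mu,a}\E_\pi[1-(t_i^a)^2]/N$. Thus $\|\Phi_0(w)-\Phi(w)\|\le\|w\|/N$. Since $\tanh$ is bounded and Lipschitz, Cauchy--Schwarz gives
\[
\|\Phi_0(w)-\Phi_0(\tilde w)\|\le O(1+\|\tilde w\|)\,\|w-\tilde w\|.
\]
Let $\tilde w_0=w_0$ and $\tilde w_{k+1}=\tilde w_k+\kappa\tilde\Phi_k$. Here $\tilde\Phi_k$ is $\Phi_0(\tilde w_k)$ with $\bar m$ replaced, for each tuple, by its expectation over the dataset and $\Gamma$. By induction the rows $(y_i,\bar s_i,\tilde w_{k,i})$ are independent and identically distributed. Their law is invariant under permutations of labels and under permutations of modules, because the initial law, $\pi$ and $g$ are.

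\medskip\noindent\textbf{Step 2: the coupling.} Surely $\|\tilde\Phi_k\|=O(1+(\E\|\tilde w_k\|^2)^{1/2})$. Hence $\E\|\tilde w_k\|^2=O(1)$ and $\|\tilde w_k\|\le\|w_0\|+O(1)$. Independence of the rows gives $\E\|\tilde\Phi_k-\Phi_0(\tilde w_k)\|=O(N^{-1/2})$. The martingale $\kappa\sum_{j<k}(G_j-\Phi(w_j))$ has mean square norm $O(\kappa)$. The event $\Omega'=\{\|w_0\|^2\le\E\|w_0\|^2+1\}$ has probability tending to one, and on it the Lipschitz factor above is bounded. Subtracting the two recursions and applying Gronwall's lemma,
\[
\E[\mathbf 1_{\Omega'}\|w_k-\tilde w_k\|]=O(\kappa^{1/2}+N^{-1/2}).
\]

\medskip\noindent\textbf{Step 3: symmetry.} Fix a tuple. In $D^a=N^{-1}\sum_i\varphi_i^ay_i^{\mu_a}U_i$, replace in turn $U$ by $y$, $\varphi$ by $p$, $w_k$ by $\tilde w_k$, and the average over sites by its expectation. Each error tends to zero in probability, uniformly in $k$. The respective reasons are $\Sigma\to I$, conditional independence of the spins, Step~2, and independence of the rows. The resulting deterministic array is $S_L$-invariant by Step~1. So $A\to0$ in probability, uniformly in $k$. On $\Omega$ we have $A\le|D|_g^2\le4L$, and there are finitely many tuples. This proves \eqref{eq:sym}.
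\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The negative phase does not depend on the visible clamp. We therefore compare the positive phase with that of a noiseless simple task.

\medskip\noindent\textbf{Step 1: the positive phase.} Averaging over the item and the shuffle,
\[
K\,\Ea[\hat\eta_i^\ell x_\mu^a]=\frac{1-\Lambda}M\sum_{\ell\ni\mu}\hat\eta_i^\ell,\qquad
K\,\E_\pi[\xi_i^{\mu_a}x_\mu^a]=\xi_i^\mu-\lambda\sum_{\nu\ne\mu}\varpi_{\mu\nu}\xi_i^\nu .
\]
Condition on $\xi_i^\mu$. In an item containing $\mu$, the other $L-1$ votes are independent uniform signs, and the example of $\mu$ matters only if they tie. The two expressions thus have means $\theta\xi_i^\mu$ and $\xi_i^\mu$.

Each changes by at most $2\varpi_{\mu\nu}$ with $\xi_i^\nu$, and by at most $2/M$ with the noise of one of the $M$ items containing $\mu$. Since $\varpi\ge1/M$, the squared changes sum to at most $4L\varpi$. Outside probability $4NK\cdot N^{-4}\le1/N$, all these expressions are within $\omega:=\sqrt{8L\varpi\ln N}$ of their means.

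\medskip\noindent\textbf{Step 2: rescaling.} Put $w'=w/\theta$ and $\beta'=\theta\beta$, which leaves the law of $\sigma$ unchanged. Let $\Phi$, $\cL$ and $\cT$ refer to the simple task with $y=\xi$ and $q=0$ at inverse temperature $\beta'$. Choose the constants of this appendix for $\delta/4$. Lemmas~\ref{lem:dual} and~\ref{lem:good} apply to $\xi$, since $2K\le N$ and $\varpi\ln N\le c$.

The increment of $w'$ is $\kappa G/\theta$. By Step~1, $\Ea G/\theta-\Phi(w')$ has entries of modulus at most $2\omega/(\theta K)$. Its scalar product with $w'-U$ is thus at most $2L\omega\theta^{-1}(1+d(w',\xi))$. The splitting \eqref{eq:split} holds for $G/\theta$ and $w'$, with $\hat\eta^\ell/\theta$ and $\zeta/\theta$ in place of the cue and $\zeta$. It gives $\Ea\|G/\theta\|^2\le17L\theta^{-2}+4\cL(w')$.

Expand $\|w'+\kappa G/\theta-U\|^2$, apply \eqref{eq:drift}, and sum over $k<n$. The time-averaged mean loss $\bar\cL$ and distance $\bar d$ satisfy the hypothesis of \eqref{eq:convert} with
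\[
\cR=\frac\omega\theta(1+\bar d)+\cR',\qquad\cR':=\frac1{\theta^2}\Bigl(\kappa+\frac{K+\|w_0\|^2}{\kappa n}\Bigr).
\]
For small $c$, the assumption on $\varpi$ gives $e^{2\beta'(1-\Lambda)}\omega/\theta\le\delta/4$. Hence $\bar d\le\delta/2+\bar d/4+e^{2\beta'(1-\Lambda)}\cR'$. As $\bar d$ is finite, rearranging proves the theorem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Barra} A.~Barra, A.~Bernacchia, E.~Santucci and P.~Contucci. On the equivalence of Hopfield networks and Boltzmann machines. \emph{Neural Networks} 34:1--9, 2012.
\bibitem{Alemanno} F.~Alemanno, M.~Aquaro, I.~Kanter, A.~Barra and E.~Agliari. Supervised Hebbian learning. \emph{Europhysics Letters} 141:11001, 2023.
\bibitem{Hinton} G.~E.~Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation} 14:1771--1800, 2002.
\bibitem{Leonelli} F.~E.~Leonelli, E.~Agliari, L.~Albanese and A.~Barra. On the effective initialisation for restricted Boltzmann machines via duality with Hopfield model. \emph{Neural Networks} 143:314--326, 2021.
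\bibitem{ST} I.~Sutskever and T.~Tieleman. On the convergence properties of contrastive divergence. \emph{AISTATS}, 2010.
\bibitem{Jiang} B.~Jiang, T.-Y.~Wu, Y.~Jin and W.~H.~Wong. Convergence of contrastive divergence algorithm in exponential family. arXiv:1603.05729.
\bibitem{Glaser} P.~Glaser, K.~H.~Huang and A.~Gretton. Near-optimality of contrastive divergence algorithms. arXiv:2510.13438.
\bibitem{KP} Y.~Khoo and J.~Pan. Understanding gradient dynamics of restricted Boltzmann machines for variational inference. arXiv:2612.05267.
\bibitem{ALR} E.~Agliari, A.~Lepre and E.~Roscani. Classifications in modular restricted Boltzmann machines. arXiv:2610.08612.
\bibitem{Novikoff} A.~B.~J.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata} 12:615--622, 1962.
\bibitem{DO} S.~Diederich and M.~Opper. Learning of correlated patterns in spin-glass networks by local learning rules. \emph{Physical Review Letters} 58:949, 1987.
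\bibitem{PGD} L.~Personnaz, I.~Guyon and G.~Dreyfus. Information storage and retrieval in spin-glass like neural networks. \emph{Journal de Physique Lettres} 46:359--365, 1985.
\bibitem{KS} I.~Kanter and H.~Sompolinsky. Associative recall of memory without errors. \emph{Physical Review A} 35:380--392, 1987.
\bibitem{SZ} M.~Smart and A.~Zilman. On the mapping between Hopfield networks and restricted Boltzmann machines. \emph{ICLR}, 2021. arXiv:2101.11744.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 148--188, 1989.
\bibitem{MT} S.~P.~Meyn and R.~L.~Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{Sznitman} A.-S.~Sznitman. Topics in propagation of chaos. \emph{Lecture Notes in Mathematics} 1464:165--251, 1991.
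\end{thebibliography}

\end{document}
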